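# Minimax Regret on Every Bounded-Degree Interference Network When Errors Are Dependent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platforms and public health programs treat connected people repeatedly and learn from the results. Fast regret guarantees for this problem count $T$ rounds on an $n$-node network as $nT$ independent observations, although connected people often have correlated outcomes for reasons unrelated to treatment. We determine what can be learned when the errors within a round may be dependent. We consider binary treatments without a budget, neighborhood interference on a known network of bounded degree, and bounded treatment responses that are linear in a fixed number of parameters. For every such network and every horizon, we characterize the minimax regret, in the worst case over these reward models and up to constant factors. The characterization is a design problem that trades cut edges against bias and variance. Up to a factor $\log^{2/3}n$, the network enters only through its component sizes. Interference alone and dependence alone each leave the regret at order $n+\sqrt{nT}$. With unrestricted dependence, every connected network has regret of order $n+\min\{(nT)^{2/3},n\sqrt T\}$, up to that logarithmic factor. The factor is real: expanders attain the upper end and cycles the lower end. The lower bounds need only Gaussian errors and additive, symmetric spillovers.

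## 1 INTRODUCTION

A marketplace that sends coupons, or a health agency that offers vaccines, decides whom to treat while it is still learning what the treatment does. When the recipients form a network, treating one of them also changes the outcomes of others. This **interference** turns each round into a single choice among $2^n$ allocations.

Gleich, Laber and Volfovsky (2025) showed that structural assumptions from causal inference make the problem manageable. Their rewards are linear in a parameter of small dimension. For fixed dimension, their Bayesian regret bound for Thompson sampling has order $\sqrt{nT}$ up to a logarithm. Models with separate parameters for each node instead have regret of order $n\sqrt T$. The saving comes from pooling, since every round supplies $n$ observations of one parameter.

That analysis assumes errors that are independent across nodes. Causal inference usually avoids this assumption, because friends resemble one another and experience the same shocks. The model of Sussman and Airoldi (2017), which supplies the structural assumptions, gives every unit its own baseline outcome. Without interference such baselines are harmless, because independent randomization averages them out. We show that on a connected network they change the rate of learning.

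To see why, suppose that two allocations differ in value by $\delta$ per node. Comparing them across rounds is slow when nodes share shocks. Comparing them side by side creates a boundary, and nodes on the boundary may each lose a constant amount of reward. We show that the errors can be correlated so that each boundary edge adds only about one observation's worth of information, however large the regions it separates. The agent must then pay for about $\delta^{-2}$ boundary edges or lose $\delta nT$. These costs balance at $(nT)^{2/3}$.

Our results assume bounded degree, no budget, and bounded linear reward models of fixed dimension. Rates refer to the worst case over such models.

1. We characterize the minimax regret on every network and at every horizon, up to constant factors (Theorems 1 and 2). The result covers the whole range from uncorrelated errors to unrestricted dependence.
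2. We evaluate the characterization from the component sizes, up to a factor $\log^{2/3}n$. For expanders and cycles we obtain the exact order, and the two orders differ (Theorem 3).
3. For unrestricted dependence and bounded parameter and feature norms, we extend the bounds, with a logarithmic loss, to networks whose nodes and edges are replaced in every round (Theorem 4).

## 2 BACKGROUND

**Interference and Correlated Outcomes.** Separating peer effects from shared environments and homophily is a central difficulty of observational network studies (Manski, 1993; Shalizi and Thomas, 2011). Randomized designs address it without modeling the baselines (Aronow and Samii, 2017). Cluster designs trade bias at cluster boundaries against variance (Ugander et al., 2013; Leung, 2022; Viviano et al., 2023), and our design problem is related to that tradeoff. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) develop minimax theories for network experiments. These works concern estimation error, while we also charge for the welfare lost in experimenting.

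**Bandits with Interference.** Agarwal et al. (2024) and Jamshidi, Shahverdikondori and Kiyavash (2025) study node-specific rewards on a fixed network. The latter obtain total regret $\tilde\Theta(n\sqrt T)$ at bounded degree. Jia, Frazier and Kallus (2024) allow adversarial rewards under spatial interference, and compete with allocations that give all units the same arm. Gleich, Laber and Volfovsky (2026) treat unknown networks. The closest work is Gleich et al. (2025), whose linear reward model we keep and whose error assumption we relax.

**Confounded Rewards and Switching Costs.** In semiparametric bandits an arbitrary scalar baseline is added to each reward, and regret of order $\sqrt T$ remains attainable (Krishnamurthy, Wu and Syrgkanis, 2018). Kirschner and Krause (2021) reduce that problem to pairwise comparisons, as we do. Dekel et al. (2014) prove a $\tilde\Omega(T^{2/3})$ lower bound for bandits that pay to switch arms. Interference acts as a switching cost across the network, and one of our constructions adapts their multi-scale random walk. Our exact characterization uses a duality between linear estimators and hardest one-dimensional subproblems, in the spirit of Donoho (1994).

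## 3 MODEL SETUP

The agent observes an undirected network $\mathbf A$ on $n$ nodes, with all degrees at most $d$, where $d\ge1$. The network is fixed until Section 5.2. In round $t$ the agent chooses any $\mathbf Z_t\in\{0,1\}^n$ and observes, for every node $i$,
$$r_{t,i}=f_i(\mathbf Z_t)+\epsilon_{t,i}.$$
We write $N[i]$ for node $i$ together with its neighbors, $d_i$ for its degree, and $k_i(z)$ for its number of treated neighbors. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. A subscript, as in $\asymp_{d,D}$, lists what the constants may depend on.

### 3.1 Interference Assumptions

**Assumption 1.** We have $f_i(z)=\phi_i(z)^\top\theta$ for an unknown $\theta\in\mathbb R^D$. The features $\phi_i(z)$ are known and depend only on the treatments in $N[i]$. Moreover $\phi_i(\mathbf 0)=0$ and $|f_i(z)|\le1$.

Our upper bounds use no further structure. Our lower bounds use the narrower class of symmetric and additive (SANIA) rewards,
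$$f_i(z)=\mu_iz_i+\gamma_{i,k_i(z)},\qquad \gamma_{i,0}=0.$$
In the *shared-parameter model* of Gleich et al. (2025), $\mu_i$ and $\gamma_{i,k}$ do not depend on $i$.

### 3.2 Error Assumptions

The error $\epsilon_{t,i}$ is the outcome node $i$ would have if nobody were treated in round $t$. For a known $\lambda\in[1,n]$, let
$$\mathcal S_\lambda=\{\Sigma\succeq0:\ \Sigma_{ii}\le1\text{ for all }i,\ \|\Sigma\|_{\rm op}\le\lambda\}.$$

**Assumption 2.** Given the past, $\epsilon_t$ is independent of the agent's randomization in round $t$, and the conditional expectation of $\epsilon_t\epsilon_t^\top$ lies in $\mathcal S_\lambda$.

Independent 1-sub-Gaussian errors satisfy this with $\lambda=1$. At $\lambda=n$ the norm constraint is vacuous, and we call the dependence *unrestricted*. That case includes arbitrary baselines in $[-1,1]$, which need not be centered or independent over time.

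### 3.3 Regret

Let $x(z)=\sum_i\phi_i(z)$, and define the gap $\Delta(z)=\max_{z'}x(z')^\top\theta-x(z)^\top\theta$. The regret is $\mathrm{Reg}_T=\sum_{t\le T}\mathbb E\,\Delta(\mathbf Z_t)$. The minimax regret of the network is
$$\mathcal R(\mathbf A,T)=\sup_{\phi}\ \inf_{\text{policy}}\ \sup_{\theta,\epsilon}\ \mathrm{Reg}_T ,$$
with suprema taken subject to Assumptions 1 and 2. We suppress $D$ and $\lambda$ in the notation and assume $D\ge2$.

## 4 LEARNING UNDER DEPENDENT ERRORS

### 4.1 Designs

A sign vector $\sigma\in\{\pm1\}^n$ divides the network between two allocations. Let $\mathrm{cut}(\sigma)$ count the edges whose endpoints have different signs. A *design* $\pi$ is a finitely supported distribution on pairs $(\sigma,w)$, where $w\in\mathbb R^n$ holds the weights of a linear estimator. Its cost, bias and variance are
$$\mathsf c=\mathbb E\,\mathrm{cut}(\sigma),\qquad \mathsf b=\sum_i\big|1-\mathbb E[w_i\sigma_i]\big|,\qquad \mathsf v=\max_{\Sigma\in\mathcal S_\lambda}\mathbb E[w^\top\Sigma w].$$
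Define
$$\Lambda(\pi)=T\mathsf c+T\mathsf b+\sqrt{T\mathsf v},\qquad \Psi(\mathbf A,T)=\inf_\pi\Lambda(\pi).$$
The identity matrix lies in $\mathcal S_\lambda$, so $\mathbb E\|w\|^2\le\mathsf v$. Hence $n\le\mathsf b+\sqrt{n\mathsf v}$, and multiplying by $\sqrt{T/n}$ gives
$$\Lambda(\pi)\ge\sqrt{nT}.\tag{1}$$

### 4.2 Comparison Algorithm

Color the nodes greedily with $\chi=d^2+1$ colors so that nodes of one color have disjoint sets $N[i]$.

A *spanner* of a finite subset of $\mathbb R^D$ is a linearly independent subset that represents every element with coefficients in $[-1,1]$. A basis of maximal volume is a spanner, by Cramer's rule (Awerbuch and Kleinberg, 2008).

**Pilot.** For each node $i$, choose assignments $z^{i,1},\dots,z^{i,D}$ on $N[i]$ whose features form a spanner of $\{\phi_i(z)\}_z$, padding with the zero assignment if necessary. Use one round for each color and each $j\le D$. Every node $i$ of that color draws an independent uniform sign $\xi_i$, and $N[i]$ receives $z^{i,j}$ if $\xi_i=1$. All remaining nodes are untreated. Let $\theta_0$ be a least squares fit of the responses $2\xi_ir_i$ on the features $\phi_i(z^{i,j})$.

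**Compare$(z,z')$.** This step uses one round. Independently draw $(\sigma,w)\sim\pi$, a uniform color class $I$, and a uniform sign $\xi$. Form $\tilde\sigma$ from $\sigma$ by copying $\sigma_i$ onto $N[i]$ for each $i\in I$. Play $Z_j=z_j$ where $\xi\tilde\sigma_j=1$, and $Z_j=z'_j$ elsewhere. Return
$$Y=2\chi\,\xi\sum_{i\in I}w_i\big(r_i-\phi_i(\mathbf Z)^\top\theta_0\big).$$

The outer loop uses inverse gap weighting in epochs (Simchi-Levi and Xu, 2022) with a reweighted spanner (Zhu et al., 2022).

**Algorithm 1.** Given $\pi$, write $\Lambda=\Lambda(\pi)$. Run the pilot and set $\theta_1=\theta_0$. For $k=1,2,\dots$, stopping when $T$ rounds have been used:

1. Set $m_k=2^k$ and $\eta_k=\sqrt\chi\,D^{5/2}\Lambda/\sqrt{Tm_k}$.
2. Let $\hat z$ maximize $x(z)^\top\theta_k$. Set $\Delta_k(z)=(x(\hat z)-x(z))^\top\theta_k$ and $\rho(z)=\Delta_k(z)+\eta_k$.
3. Choose allocations $z^1,\dots,z^r$ that give a spanner of $\{(x(z)-x(\hat z))/\sqrt{\rho(z)}\}_z$.
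4. In each of $m_k$ rounds, run Compare$(z^j,\hat z)$ with probability $p_j=\eta_k/(D\rho(z^j))$ for each $j\le r$. With the remaining probability play $\hat z$.
5. Let $e_j$ be the sum of the outputs for $z^j$, divided by $m_kp_j$. Choose $\theta_{k+1}$ so that $(x(z^j)-x(\hat z))^\top(\theta_{k+1}-\theta_0)=e_j$ for all $j$.

**Computational Complexity.** Our guarantees are statistical. Steps 2 and 3 optimize over allocations, which is also the bottleneck in Gleich et al. (2025). We do not claim that an optimal design is easy to find, but the designs used for Theorem 3 are explicit.

### 4.3 Regret Analysis

We begin with the upper bound. All proofs are in the Supplement.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with any design $\pi$ satisfies*
$$\mathrm{Reg}_T\lesssim d^2Dn+dD^{5/2}\Lambda(\pi).$$

The next result shows that other policies, including those that use nonlinear estimators, cannot improve the order.

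**Theorem 2.** *For every $\mathbf A$, $T$ and $\lambda$, there are a two-parameter SANIA model and a matrix $\Sigma\in\mathcal S_\lambda$ with the following property. If the error vectors are independent $\mathcal N(0,\Sigma)$ draws, then every policy, even one that knows $\Sigma$, has*
$$\mathrm{Reg}_T\gtrsim d^{-1/3}\big(n+\Psi(\mathbf A,T)\big)$$
*for some $\theta$ satisfying Assumption 1.*

Together the theorems give, for every network, horizon and level of dependence,
$$\mathcal R(\mathbf A,T)\asymp_{d,D}n+\Psi(\mathbf A,T).$$

## 5 EXPLICIT RATES

### 5.1 Fixed Networks

Let $n_1,n_2,\dots$ be the component sizes of $\mathbf A$, and put $\bar n_j=\min\{n_j,\lambda\}$. For $\kappa\ge1$ define
$$\Phi_\kappa(\mathbf A,T)=\min_{0\le s\le n}\Bigg\{\Big(T\sum_{n_j\le s}n_j\bar n_j\Big)^{1/2}+\Big(\frac T\kappa\sum_{n_j>s}n_j\Big)^{2/3}\Bigg\}.$$
The first term comes from assigning small components as whole units. The second comes from experimenting inside large components. For a connected network,
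$$\Phi_\kappa=\min\big\{\sqrt{\lambda nT},\ (nT/\kappa)^{2/3}\big\}.$$
Let $\ell=\lceil\log_2 2n\rceil$, and note that $\Phi_1\le\ell^{2/3}\Phi_\ell$.

**Theorem 3.** *Under Assumptions 1 and 2:*

*(a) Every network satisfies*
$$d^{-1/3}(n+\Phi_\ell)\lesssim\mathcal R(\mathbf A,T)\lesssim d^2Dn+d^{4/3}D^{5/2}\Phi_1.$$

*(b) Suppose that, for some $h>0$, every set $U$ of at most $n/2$ nodes has at least $h|U|$ outgoing edges. Then*
$$\mathcal R(\mathbf A,T)\asymp_{d,D,h}n+\min\big\{\sqrt{\lambda nT},\ (nT)^{2/3}\big\}.$$

*(c) If $\mathbf A$ is a cycle, then*
$$\mathcal R(\mathbf A,T)\asymp_Dn+\min\big\{\sqrt{\lambda nT},\ (nT/\log n)^{2/3}\big\}.$$

*If $\mathbf A$ is connected and regular, these lower bounds already hold in the shared-parameter model.*

With (1) and Theorem 2, this gives the following exact orders for fixed $d$, $D$ and $h$.

| Network | $\lambda=1$ | Unrestricted dependence |
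|---|---|---|
| No edges | $n+\sqrt{nT}$ | $n+\sqrt{nT}$ |
| Cycle | $n+\sqrt{nT}$ | $n+\min\{n\sqrt T,(nT/\log n)^{2/3}\}$ |
| Expander | $n+\sqrt{nT}$ | $n+\min\{n\sqrt T,(nT)^{2/3}\}$ |

On an expander, the hard errors are simply independent noise plus one common shock per round. On a cycle, the logarithmic gain comes from weighting each node by the inverse of its distance to a randomly placed boundary.

### 5.2 Changing Networks

Now suppose that each round brings a new $n$-node network $\mathbf A_t$, with degrees at most $d$, and new features $\phi_{t,i}$. Only $\theta$ persists. The network and features are revealed before the agent acts and count as part of the past in Assumption 2. Gaps are computed on the current network.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold in every round, with $\lambda=n$.*

*(a) Suppose the agent knows $S\ge2$ and $F$ such that $\|\theta\|\le S$, $\|\phi_{t,i}(z)\|\le S$ and $\Phi_1(\mathbf A_t,T)\le F$ throughout. Then Algorithm 2 in the Supplement has*
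$$\mathrm{Reg}_T\lesssim D\log(nTS)\,(n+dF),$$
*even if the networks are chosen adaptively.*

*(b) For every deterministic sequence of networks, there is a two-parameter SANIA model with $S=2$ and Gaussian errors, independent across rounds, in which every policy has*
$$\mathrm{Reg}_T\gtrsim d^{-1/3}\Big(n+\min_t\Phi_\ell(\mathbf A_t,T)\Big)$$
*for some $\theta$.*

The choice $F=\min\{n\sqrt T,(nT)^{2/3}\}$ is always valid. For fixed $d$ and $D$, it is optimal up to logarithms whenever each network has a component containing a fixed fraction of the nodes.

### 5.3 Comparisons to Existing Methods

- **Pooled linear bandits.** At $\lambda=1$ we recover the $\sqrt{nT}$ scaling of Gleich et al. (2025), plus the unavoidable cost $n$ of the first round. Our hard errors are 1-sub-Gaussian and independent across rounds. Removing independence across nodes is therefore enough to rule out that scaling for every policy.
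- **Semiparametric bandits.** With bounded baselines, applying these methods to the total reward gives order $n\sqrt T$ up to logarithms. Theorem 3 improves this by a factor $(n^2/T)^{1/6}$ for $\sqrt n\le T\le n^2$.
- **Cluster randomization.** Networks that split into large clusters with small boundaries are attractive for experiments. By Theorem 3(a), at fixed $d$ and $D$, no connected network has minimax regret smaller than another of the same size by more than a factor of order $\log^{2/3}n$.

## 6 CONCLUSION

We have determined the minimax regret of policy learning on every bounded-degree network, for linear reward models of fixed dimension with dependent errors. Pooling across nodes remains useful under unrestricted dependence, but on connected networks the $\sqrt{nT}$ rate is lost. Sharp dependence on $d$ and $D$, hard treatment budgets, and the exact rate of the shared-parameter model on irregular networks remain open.

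# Supplementary Materials

## A Missing Proofs

### A.1 Proof of Theorem 1

The pilot uses $\chi D$ rounds and costs at most $2n\chi D$. We may assume that it is completed. Define
$$h_i(z)=\phi_i(z)^\top(\theta-\theta_0),\qquad K=\sum_i\max_zh_i(z)^2.$$

**Lemma 1.** $\mathbb EK\le9D^2$.

*Proof.* Since $f_i(\mathbf 0)=0$, the pilot response for the pair $(i,j)$ is
$$2\xi_ir_i=f_i(z^{i,j})+\xi_i\big(f_i(z^{i,j})+2\epsilon_i\big).$$
The noise terms have second moments at most 9. They are centered and uncorrelated, because each carries its own fresh sign. Least squares projects them onto a fixed subspace of dimension at most $D$, so $\mathbb E\sum_{i,j}h_i(z^{i,j})^2\le9D$. The spanner property gives $h_i(z)^2\le D\sum_jh_i(z^{i,j})^2$ for every $z$. ∎

**Lemma 2.** *Given the past, Compare$(z,z')$ satisfies:*

1. *$\mathbb EY=\sum_i\mathbb E[w_i\sigma_i]\,(h_i(z)-h_i(z'))$, which is within $2\mathsf b\sqrt K$ of $(x(z)-x(z'))^\top(\theta-\theta_0)$;*
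2. *$\mathbb EY^2\le8\chi(1+K)\mathsf v$;*
3. *$\mathbb E\Delta(\mathbf Z)\le\frac12(\Delta(z)+\Delta(z'))+4d\mathsf c$.*

*Proof.* The residual in $Y$ is $h_i(\mathbf Z)+\epsilon_i$. For $i\in I$, the vector $\tilde\sigma$ equals $\sigma_i$ throughout $N[i]$, so
$$h_i(\mathbf Z)=\tfrac12\big(h_i(z)+h_i(z')\big)+\tfrac12\xi\sigma_i\big(h_i(z)-h_i(z')\big).$$
Averaging over $\xi$ and $I$ gives the formula in part 1. The bias bound follows from $|h_i|\le\sqrt K$.

For part 2, Cauchy–Schwarz gives
$$\mathbb E\Big(\sum_{i\in I}w_ih_i(\mathbf Z)\Big)^2\le K\,\mathbb E\sum_{i\in I}w_i^2\le K\mathsf v/\chi.$$
Let $\Sigma'$ be the conditional second-moment matrix of the errors, with entries between different colors set to zero. It is block diagonal and belongs to $\mathcal S_\lambda$. Therefore
$$\mathbb E\Big(\sum_{i\in I}w_i\epsilon_i\Big)^2=\mathbb E[w^\top\Sigma'w]/\chi\le\mathsf v/\chi.$$
Since $Y^2$ is at most $8\chi^2$ times the sum of these two squares, part 2 follows.

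For part 3, each node changed in forming $\tilde\sigma$ is joined to its center in $I$ by a distinct cut edge of $\sigma$. Changing it creates at most $d-1$ new cut edges. Thus $\mathrm{cut}(\tilde\sigma)\le d\,\mathrm{cut}(\sigma)$, and $\tilde\sigma$ is constant on $N[i]$ for all but $2d\,\mathrm{cut}(\sigma)$ nodes. At such a node, the average of $f_i(\mathbf Z)$ over $\xi$ is $\frac12(f_i(z)+f_i(z'))$. Each exceptional node loses at most 2 relative to this average. ∎

*Proof of Theorem 1.* We use $\mathsf b,\mathsf c\le\Lambda/T$ and $\mathsf v\le\Lambda^2/T$.

**Step 1: Error in one epoch.** In a completed epoch $k$, put
$$E_j=(x(z^j)-x(\hat z))^\top(\theta_{k+1}-\theta),\qquad Q_k=2D\sum_{j\le r}\frac{E_j^2}{\rho(z^j)}.$$
By Lemma 2, the terms averaged in $e_j$ have a common conditional mean, and their deviations from it are martingale differences. Given the start of the epoch,
$$\mathbb EE_j^2\le4K\mathsf b^2+\frac{8\chi(1+K)\mathsf v}{m_kp_j}.$$
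Now use $\rho\ge\eta_k$, $p_j\rho(z^j)=\eta_k/D$, $m_k\le T$ and Lemma 1 to obtain
$$\mathbb EQ_k\le\frac{24\chi D^3(1+9D^2)\Lambda^2}{Tm_k\eta_k}\le240\,\eta_k.\tag{2}$$
For every allocation $z$, the spanner property gives
$$\big|(x(z)-x(\hat z))^\top(\theta_{k+1}-\theta)\big|\le\sqrt{\rho(z)}\sum_j\frac{|E_j|}{\sqrt{\rho(z^j)}}\le\frac{\rho(z)}8+Q_k.\tag{3}$$

**Step 2: Estimated gaps track true gaps.** Define $\zeta_1=2\sqrt{nK}$ and $\zeta_{k+1}=(\zeta_k+\eta_k)/2+4Q_k$. We claim that
$$|\Delta_k(z)-\Delta(z)|\le\Delta(z)/2+\zeta_k\quad\text{for all }z.\tag{4}$$
For $k=1$ this follows from $|\sum_ih_i(z)|\le\sqrt{nK}$.

If (4) holds at $k$, the right side of (3) is at most $\Delta(z)/2+\zeta_{k+1}/4$. Apply this to $z$ and to an optimal allocation $z^*$:
$$\big|(x(z^*)-x(z))^\top\theta_{k+1}-\Delta(z)\big|\le\Delta(z)/2+\zeta_{k+1}/2.$$
In particular, $0\le\Delta_{k+1}(z^*)\le\zeta_{k+1}/2$. Since $\Delta_{k+1}(z)=\Delta_{k+1}(z^*)+(x(z^*)-x(z))^\top\theta_{k+1}$, the claim holds at $k+1$.

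Lemma 1 and (1) give $\mathbb E\zeta_1\le6D\sqrt n\le6\eta_1$. By (2) and $\eta_k=\sqrt2\,\eta_{k+1}$,
$$\frac{\mathbb E\zeta_{k+1}}{\eta_{k+1}}\le\frac1{\sqrt2}\,\frac{\mathbb E\zeta_k}{\eta_k}+961\sqrt2.$$
Hence $\mathbb E\zeta_k\lesssim\eta_k$ for every epoch that is started.

**Step 3: Summing the regret.** Inequality (4) implies $\Delta\le2\Delta_k+2\zeta_k$. By Lemma 2, the conditional regret of a round in epoch $k$ is at most
$$\Delta(\hat z)+\tfrac12\sum_jp_j\Delta(z^j)+4d\mathsf c\le3\zeta_k+\eta_k+4d\mathsf c.$$
Every started epoch has $m_k\le2T$, so $\sum_km_k\eta_k\lesssim\sqrt\chi\,D^{5/2}\Lambda$. Adding $4dT\mathsf c\le4d\Lambda$ and the pilot cost proves the theorem. ∎

### A.2 Proof of Theorem 2

The term $n$ comes from the first round. If $f_i(z)=\theta z_i$ with $\theta=\pm1$, the two first-round regrets sum to $n$. One of them is therefore at least $n/2$. It remains to construct a model with regret $\gtrsim d^{-1/3}\Psi$, since we may use whichever model gives the larger bound.

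For $\Sigma\succeq0$, define the convex function
$$J_\Sigma(y)=\sup_w\{2w^\top y-w^\top\Sigma w\}.$$
It equals $y^\top\Sigma^+y$ on the range of $\Sigma$ and is infinite elsewhere. Thus $J_\Sigma(y)/2$ is the KL divergence between two Gaussians with covariance $\Sigma$ whose means differ by $y$.

Call $(u,\Sigma)\in[-1,1]^n\times\mathcal S_\lambda$ a *certificate of size $R>0$* if
$$\sum_iu_i=\frac RT,\qquad J_\Sigma(u\circ\sigma)\le\frac{\mathrm{cut}(\sigma)}R+\frac1T\quad\text{for all }\sigma\in\{\pm1\}^n,\tag{5}$$
where $\circ$ is the entrywise product. Scaling $u$ down gives a certificate of any smaller size.

**Lemma 3.** *Every network has a certificate of size $R=\Psi/2$.*

*Proof.* Since $\sqrt{T\mathsf v}\le R+T\mathsf v/(4R)$, every design satisfies
$$\frac RT\le\mathsf c+\mathsf b+\frac{\mathsf v}{4R}=\max_{u,\Sigma}\ \mathbb E_\pi\Big[\mathrm{cut}(\sigma)+\sum_iu_i(1-w_i\sigma_i)+\frac{w^\top\Sigma w}{4R}\Big].$$
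The expectation is affine in $\pi$, which ranges over a convex set. It is affine and continuous in $(u,\Sigma)$, which ranges over the compact convex set $[-1,1]^n\times\mathcal S_\lambda$. Under these conditions the minimax theorem (Fan, 1953) allows us to exchange $\inf_\pi$ and $\max_{u,\Sigma}$.

Consequently, one pair $(u,\Sigma)$ makes the bracket at least $R/T$ for every $(\sigma,w)$. Write $U=\sum_iu_i$ and optimize over $w$:
$$R\,J_\Sigma(u\circ\sigma)\le\mathrm{cut}(\sigma)+U-R/T.$$
Taking $\sigma=\mathbf 1$ shows that $\beta=R/(TU)$ lies in $(0,1]$. The entries of $\beta u$ sum to $R/T$, and
$$J_\Sigma(\beta u\circ\sigma)\le\beta^2\big(\mathrm{cut}(\sigma)+U\big)/R\le\mathrm{cut}(\sigma)/R+1/T.\qquad∎$$

**Lemma 4.** *Suppose each of $\mathbf A_1,\dots,\mathbf A_T$ has a certificate $(u_t,\Sigma_t)$ of size $R$. There is a two-parameter SANIA model, with independent errors $\epsilon_t\sim\mathcal N(0,\Sigma_t)$, in which every policy has regret at least $R/(24d^{1/3})$ for some $\theta$.*

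*Proof.* We omit the round index from the networks and certificates.

**Step 1: The hard model.** Let $y_i=\mathbf 1\{k_i(z)\ge1\}$, except that $y_i=z_i$ at isolated nodes. Define
$$g_i(z)=\frac{z_i+y_i}2,\qquad M_i(z)=\mathbf 1\{0<k_i(z)<d_i\},\qquad M(z)=\sum_iM_i(z).$$
Take $\phi_i(z)=(u_ig_i(z),-M_i(z))$, which is a SANIA model. With $a=d^{-1/3}/3$, consider the parameters $(0,\frac12)$, $(a,\frac12)$ and $(-a,\frac12)$. All satisfy Assumption 1. Denote the resulting laws of the history by $P_0,P_+,P_-$.

Under $P_0$ the regret is $\frac12\mathbb E_0\sum_tM(\mathbf Z_t)$. If this exceeds $aR$ we are done, so assume
$$\mathbb E_0\sum_tM(\mathbf Z_t)\le2aR.\tag{6}$$

**Step 2: The information collected.** For an allocation $z$, set
$$\sigma_i^+=2\max(z_i,y_i)-1,\qquad\sigma_i^-=2\min(z_i,y_i)-1.$$
If $i$ and $j$ are adjacent and $M_i=M_j=0$, then $y_i=z_j$ and $y_j=z_i$. Neither $\sigma^+$ nor $\sigma^-$ cuts such an edge, so $\mathrm{cut}(\sigma^\pm)\le dM(z)$.

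We have $g(z)=\frac12\mathbf 1+\frac14\sigma^++\frac14\sigma^-$. Convexity and (5) give
$$J_\Sigma(u\circ g(z))\le dM(z)/R+1/T.$$
By the chain rule and (6),
$$\mathrm{KL}(P_0\|P_\pm)\le\frac{a^2}2(2da+1)\le\frac1{27}+\frac1{18}<\frac18.$$
By Pinsker's inequality, both $P_+$ and $P_-$ are within total variation distance $1/4$ of $P_0$.

**Step 3: The regret incurred.** Let $\mathcal E$ be the event that $\sum_tu^\top g(\mathbf Z_t)\le R/2$. Under $P_+$, treating everyone earns $aR$ in total, so the sum of the gaps is at least $aR/2$ on $\mathcal E$. Under $P_-$, treating nobody earns zero, so the sum of the gaps is at least $aR/2$ on $\mathcal E^c$.

Gaps are nonnegative, and $P_+(\mathcal E)+P_-(\mathcal E^c)\ge1/2$. One of the two regrets is therefore at least $aR/8$. ∎

Lemmas 3 and 4 prove Theorem 2.

### A.3 Proof of Theorem 3

**Upper bounds in (a) and (b).** Take the threshold $s$ that attains $\Phi_1$. Call a component small if it has at most $s$ nodes, and let $N$ count the nodes in the other components.

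On each small component, set all $\sigma_i$ and $w_i$ equal to one independent uniform sign. If $N>0$, put $p=\frac12(d^2NT)^{-1/3}$. At each remaining node, independently take $\sigma_i=-1$ with probability $p$ and $\sigma_i=1$ otherwise, and set $w_i=(\sigma_i-\mathbb E\sigma_i)/\mathrm{Var}(\sigma_i)$.

The weights are centered, so cross terms between independent parts vanish. Hence
$$\mathsf b=0,\qquad\mathsf c\le dpN,\qquad\mathsf v\le\sum_{n_j\le s}n_j\bar n_j+\frac N{2p},$$
with the terms involving $N$ omitted when $N=0$. This gives $\Lambda\le2d^{1/3}\Phi_1$, and Theorem 1 applies.

**Lower bounds.** We construct certificates explicitly. We use the following consequence of the definition of $J_\Sigma$: if $\Sigma=BB^\top$, then $J_\Sigma(By)\le\|y\|^2$.

**Lemma 5.** *On a connected component with $n_j$ nodes, there is a covariance matrix $\Sigma_j$, with diagonal at most 1 and operator norm at most $\lambda$, such that*
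$$J_{\Sigma_j}(\sigma)\le16\big(n_j/\bar n_j+\kappa^2\,\mathrm{cut}(\sigma)\big)\quad\text{for all }\sigma,\tag{7}$$
*with $\kappa=\ell$. For the networks in (b), one may take $\kappa=\max\{1,h^{-1/2}\}$.*

*Proof.* List the nodes in order of first visit along a depth-first tour of a spanning tree. The tour uses each tree edge twice, so $\sigma$ changes sign at most $2\,\mathrm{cut}(\sigma)$ times along the list. Divide the list into at most $4n_j/\bar n_j$ consecutive blocks, each of at most $\lfloor\bar n_j\rfloor$ nodes.

On each block we place an independent copy of the multi-scale walk of Dekel et al. (2014). Number its nodes $0,1,2,\dots$. For $i\ge1$, let $i^-$ be $i$ with its lowest nonzero binary digit cleared. With independent standard Gaussians $G_i$, set
$$X_0=G_0/\sqrt2,\qquad X_i=X_{i^-}+G_i/\sqrt{2\ell}.$$
Each $X_i$ has at most $\ell$ increments, so its variance is at most 1. The covariance matrix of a block has trace at most $\lambda$, and hence norm at most $\lambda$.

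To produce $X=\sigma$, take $G_0=\sqrt2\,\sigma_0$ and $G_i=\sqrt{2\ell}\,(\sigma_i-\sigma_{i^-})$. The intervals $(i^-,i]$ have at most $\ell$ different lengths, and intervals of equal length are disjoint. Each sign change therefore accounts for at most $\ell$ nonzero increments, each with $G_i^2=8\ell$. Summing over blocks,
$$J_{\Sigma_j}(\sigma)\le8n_j/\bar n_j+16\ell^2\,\mathrm{cut}(\sigma).$$

For (b), take $\Sigma=\frac12\mathbf I+\frac\lambda{2n}\mathbf 1\mathbf 1^\top\in\mathcal S_\lambda$. Write $\sigma$ as its majority sign times $\mathbf 1$, plus a remainder. Expansion bounds the squared norm of the remainder by $4\,\mathrm{cut}(\sigma)/h$. Thus $J_\Sigma(\sigma)\le2n/\lambda+8\,\mathrm{cut}(\sigma)/h$. ∎

Let $\Sigma$ be block diagonal with the blocks $\Sigma_j$. Define
$$\delta_j(R)=\min\Big\{\frac{\bar n_j}{16R},\ \frac1{4\kappa\sqrt R}\Big\}.$$
The function $T\sum_jn_j\delta_j(R)$ decreases continuously from infinity to zero, so it equals $R$ at a unique point. Fix that $R$, and set $u_i=\delta_j(R)$ on component $j$. Then $\sum_iu_i=R/T$, and (7) gives
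$$J_\Sigma(u\circ\sigma)\le\sum_j\frac{n_j\delta_j}R+\frac{\mathrm{cut}(\sigma)}R=\frac1T+\frac{\mathrm{cut}(\sigma)}R.$$
If $R\ge1$, then $|u_i|\le1$, so this is a certificate of size $R$.

The first term in $\delta_j$ attains the minimum exactly for the components up to some size $s$. Consequently
$$R=\frac T{16R}\sum_{n_j\le s}n_j\bar n_j+\frac T{4\kappa\sqrt R}\sum_{n_j>s}n_j.$$
Bounding each summand by $R$ yields $\Phi_\kappa\le4R+4^{2/3}R\le7R$.

If $R\ge1$, Lemma 4 gives regret $\gtrsim d^{-1/3}\Phi_\kappa$. If $R<1$, the first-round bound $n/2$ suffices. This proves all three lower bounds. On a connected regular network, $u_i$ and $d_i$ are constant, so the hard instances belong to the shared-parameter model.

**Upper bound in (c).** The design $\sigma=w=\mathbf 1$ has $\Lambda\le\sqrt{\lambda nT}$. It remains to attain $(nT/\log n)^{2/3}$. By part (a), we may assume that $n$ exceeds an absolute constant. Set
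$$q_0=\Big(\frac n{\sqrt T\log n}\Big)^{2/3},\qquad q=\lceil q_0\rceil,\qquad k=\lfloor n^{1/3}/6\rfloor,\qquad H=\sum_{j=1}^k\frac1j\gtrsim\log n.$$
Since $q\le2n^{2/3}$, the cycle contains $q$ disjoint arcs of $2k+1$ nodes. Index each arc by $j=-k,\dots,k$ and give it an independent uniform sign $\xi$. On that arc set
$$\sigma_j=\begin{cases}\xi&j\ge0,\\-\xi&j<0,\end{cases}\qquad w_j=\frac n{2qH}\cdot\frac\xi j\ \ (j\ne0),\qquad w_0=0.$$
Outside the arcs set $\sigma_i=1$ and $w_i=0$. Finally, rotate the whole pattern uniformly around the cycle.

The cut is at most $3q$. Since $\sum_iw_i\sigma_i=n$, rotation gives $\mathbb E[w_i\sigma_i]=1$ at every node.

The matrix $\mathbb E[ww^\top]$ is circulant, and the independent signs remove cross terms between arcs. Its eigenvalue at frequency $\omega$ is
$$\frac qn\Big(\frac n{2qH}\Big)^2\Big|2\sum_{j=1}^k\frac{\sin j\omega}j\Big|^2.$$
These sine sums are bounded by an absolute constant, uniformly in $k$ and $\omega$ (Zygmund, 1959, Chapter II). Since $\operatorname{tr}\Sigma\le n$ on $\mathcal S_\lambda$, we obtain $\mathsf v\lesssim n^2/(qH^2)$.

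Use this design with probability $q_0/q$, multiplying its weights by $q/q_0$. Otherwise take $\sigma=\mathbf 1$ and $w=0$. The resulting design has $\mathsf b=0$, $\mathsf c\le3q_0$ and $\mathsf v\lesssim n^2/(q_0H^2)$. Therefore
$$\Lambda\lesssim q_0T+\frac{n\sqrt T}{\sqrt{q_0}\,\log n}\lesssim(nT/\log n)^{2/3},$$
and Theorem 1 completes the proof. ∎

### A.4 Proof of Theorem 4

For part (b), construct the certificate of Section A.3 for each $\mathbf A_t$, with $\kappa=\ell$. If one of the resulting values of $R$ is below 1, use the first-round bound. Otherwise scale all certificates to the smallest size and apply Lemma 4.

For part (a), a single pilot cannot cover future networks. We use a comparison that does not need one.

**Lemma 6.** *Given the past and any $z,z'$, the agent can play one round and compute a statistic $Y$ such that*
$$\mathbb EY=(x_t(z')-x_t(z))^\top\theta,\qquad\mathrm{Var}(Y)\le\nu^2:=40\chi F^2/T,$$
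*with expected regret at most $\Delta(z)+\Delta(z')+F/T$.*

*Proof.* Split the components at the threshold attaining $\Phi_1(\mathbf A_t,T)$. The small ones satisfy $\sum n_j^2\le F^2/T$. The number $N$ of remaining nodes satisfies $(NT)^{2/3}\le F$.

Each small component $C$ draws an independent uniform sign $\xi_C$. It follows $z'$ if $\xi_C=1$ and $z$ otherwise, and contributes $2\xi_C\sum_{i\in C}r_i$ to $Y$. This has mean $\sum_{i\in C}(f_i(z')-f_i(z))$ given the errors, and variance at most $16|C|^2$.

If $N>0$, mark each remaining node independently with probability $p=(NT)^{-1/3}/(2\chi)$. Nodes within distance one of a mark follow $z'$, and the rest follow $z$. Let $O_i$ indicate that no mark lies within distance two of $i$. Such a ball has at most $\chi$ nodes, so $\mathbb EO_i\ge1/2$. These nodes contribute the Horvitz–Thompson contrast
$$\sum_i\frac{\mathbf 1\{i\text{ marked}\}}p\,r_i-\sum_i\frac{O_i}{\mathbb EO_i}\,r_i.$$
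In the first sum $r_i=f_i(z')+\epsilon_i$, and in the second $r_i=f_i(z)+\epsilon_i$. The contrast is therefore unbiased given the errors.

The first sum has expected conditional variance at most $4N/p$. Changing one mark changes the second sum by at most twice the sum of $|f_i(z)+\epsilon_i|$ over a ball of radius two. The Efron–Stein and Cauchy–Schwarz inequalities bound its expected conditional variance by $16p\chi^2N\le4N/p$. In total,
$$\mathrm{Var}(Y)\le16F^2/T+16N/p\le(16+32\chi)F^2/T\le\nu^2.$$

Gaps are sums of nonnegative gaps over components. On the large components, $f_i(\mathbf Z)$ differs from $f_i(z)$ at no more than $p\chi N$ nodes in expectation. The expected regret is thus at most $\Delta(z)+\Delta(z')+2p\chi N$, and $2p\chi N\le F/T$. ∎

We combine this comparison with ridge regression and the potential argument of Abbasi-Yadkori et al. (2011). The bonus is a squared confidence width, in the style of quasi-optimism (Lee and Oh, 2025). This allows an analysis with second moments only.

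**Algorithm 2.** Set $V_0=\mathbf I/S^2$, $\hat\theta_0=0$ and $\gamma=\nu\sqrt T$. In round $t$:

1. Let $\hat z$ maximize $x_t(z)^\top\hat\theta_{t-1}$, and put $a(z)=x_t(z)-x_t(\hat z)$.
2. Let $z'$ maximize $a(z)^\top\hat\theta_{t-1}+\gamma\,a(z)^\top V_{t-1}^{-1}a(z)$, and put $a_t=a(z')$.
3. Obtain $Y_t$ by applying Lemma 6 to $(\hat z,z')$.
4. Set $V_t=V_{t-1}+a_ta_t^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}a_sY_s$.

*Proof of Theorem 4(a).* Put $\omega_t=a_t^\top V_{t-1}^{-1}a_t$. Since $\|a_t\|\le2nS$,
$$\sum_t\log(1+\omega_t)=\log\frac{\det V_T}{\det V_0}\le L:=D\log(1+4n^2S^4T).$$

Let $U_t=\sum_{s\le t}a_s(Y_s-a_s^\top\theta)$. The matrix $V_t$ is determined before $Y_t$ is drawn, and $V_t\succeq V_{t-1}$. Expanding the square gives
$$\mathbb E[U_t^\top V_t^{-1}U_t]\le\mathbb E[U_{t-1}^\top V_{t-1}^{-1}U_{t-1}]+\nu^2\,\mathbb E\frac{\omega_t}{1+\omega_t}.$$
Hence $\mathbb E[U_t^\top V_t^{-1}U_t]\le\nu^2L$. We have $\hat\theta_t-\theta=V_t^{-1}(U_t-V_0\theta)$, and $\nu\ge1$ because $F\ge\sqrt T$. Thus $\mathcal E_t=(\hat\theta_t-\theta)^\top V_t(\hat\theta_t-\theta)$ satisfies
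$$\mathbb E\mathcal E_t\le2\nu^2L+2\le4\nu^2L.$$

For every vector $a$,
$$|a^\top(\hat\theta_{t-1}-\theta)|\le\gamma\,a^\top V_{t-1}^{-1}a+\frac{\mathcal E_{t-1}}{4\gamma}.\tag{8}$$
Apply (8) to $a(z^*)$, where $z^*$ is optimal in round $t$. The choice of $z'$ gives
$$\Delta(\hat z)\le a_t^\top\hat\theta_{t-1}+\gamma\omega_t+\frac{\mathcal E_{t-1}}{4\gamma}.$$
Here $a_t^\top\hat\theta_{t-1}\le0$ by the choice of $\hat z$. Also $\Delta(z')=\Delta(\hat z)-a_t^\top\theta$. Applying (8) to $a_t$ now yields
$$\Delta(\hat z)+\Delta(z')\le3\gamma\omega_t+\frac{3\mathcal E_{t-1}}{4\gamma}.$$

At most $L/\log2$ rounds have $\omega_t>1$, and each costs at most $2n$. Over the other rounds, $\sum_t\omega_t\le2L$. Lemma 6 therefore gives
$$\mathrm{Reg}_T\le\frac{2nL}{\log2}+6\gamma L+\frac{3T\nu^2L}\gamma+F\lesssim L\,(n+dF).$$
Since $L\lesssim D\log(nTS)$, the proof is complete. ∎
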